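\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fY}{\mathcal{Y}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}

\title{Sharp Testing Conditions for Hidden Markov Models\\ under a Transportation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the Kullback--Leibler rate $J$ controls testing between finite-state hidden Markov models that satisfy an $L^1$-transportation inequality and have Lipschitz log predictive densities. For small $J$, the best guaranteed error exponent has order $J^2$. If the hidden chains also mix uniformly, it has order $J/\sqrt{\log(1/J)}$, and order $J$ on a bounded observation space. The constants do not depend on the number of states. Under the assumptions of Wang and Srivastava, which make $J$ comparable to the parameter distance, the optimal separation rate is therefore $\sqrt{\log n}/n$ rather than $n^{-1/2}$. For a continuous positive prior, the posterior attains this rate up to a factor $\log\log n$ and has no nondegenerate normal limit on the $\sqrt n$ scale.
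\end{abstract}

\section{Introduction}

In this paper, a hidden Markov model (HMM) is a stationary process driven by an unobserved Markov chain with finitely many states. Bayesian asymptotics for such models rest on tests with exponentially small errors \cite{ggv}, whereas the quantity that the likelihood supplies is the Kullback--Leibler rate $J$. We study how large an error exponent a given value of $J$ guarantees.

For independent observations, this amounts to comparing the Kullback--Leibler and Hellinger divergences, which differ by at most a logarithmic factor under a tail condition \cite{ws95}. For HMMs, $J$ involves two filters that are run through the entire past, one of them under the wrong model. Tests are usually built instead from the law of a fixed number of consecutive observations \cite{gr,vernet}. Abraham, Naulet and Gassiat \cite{ang} bound the Kullback--Leibler divergence in terms of such laws for two-state multinomial models under a spectral gap condition. In a fixed smooth family, $J$ has a local quadratic expansion \cite{fkp}.

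The closest work is that of Wang and Srivastava \cite{ws}, who build on Hu \cite{hu}. They assume an $L^1$-transportation inequality, a stable filter, and a Lipschitz log predictive density, and they obtain an error exponent of order $J^2$. They further assume that $J(\theta\mid\theta')$ is comparable to $\|\theta-\theta'\|_2$. This gives tests with errors $e^{-Kn\epsilon^2}$ at distance $\epsilon$, from which they deduce a Bernstein--von Mises theorem under local asymptotic normality (LAN).

Our main contribution is to find the optimal exponent. Given the transportation inequality and the Lipschitz condition, its order as $J\to0$ is as follows, uniformly in the number of states.
\begin{center}
\begin{tabular}{lc}
\hline
Additional assumption & Best guaranteed exponent\\
\hline
none & $J^2$\\
uniformly mixing hidden chains, or stable filters & $J/\sqrt{\log(1/J)}$\\
uniformly mixing hidden chains and a bounded observation space & $J$\\
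\hline
\end{tabular}
\end{center}
Thus the exponent $J^2$ does not need filter stability, and it is optimal when that assumption is dropped. Under all the assumptions of \cite{ws}, the exponent $n\epsilon^2$ improves to $n\epsilon/\sqrt{\log(1/\epsilon)}$ and no further. In particular, those assumptions exclude LAN. This agrees with the classical association between a linear divergence and non-regular models \cite{ih}. If $J$ is instead assumed comparable to $\|\theta-\theta'\|_2^2$, then root-$n$ tests exist on bounded observation spaces, but the optimal separation rate in general is $(\log n)^{1/4}/\sqrt n$. Our testing bounds are sharp in order, and a tempered posterior attains the corresponding rate. For the ordinary posterior on an unbounded space, a power of $\log\log n$ separates our upper and lower bounds.

The logarithm in the table is already necessary for independent data. The main work is to show that hidden dependence costs only a constant factor more. We combine the Wasserstein continuity of divergences between log-Lipschitz densities, an idea used in \cite{pw}, with a stopping argument: once the log likelihood ratio of two nearby models exceeds one, its expected further growth within a block is bounded. We then remove the remote past by showing that the filter forgets in mean, at a rate that is free of the number of states. Earlier results on forgetting include \cite{lm,vh,my}, and the use of relative entropy to study it goes back to \cite{coc}.

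Section \ref{sec:pre} fixes notation and lists the published results that we use. Section \ref{sec:main} states the assumptions, the testing bounds, their Bayesian consequences, and the lower bounds. The proofs are in Section \ref{sec:proof}.

\section{Setup and Background}\label{sec:pre}

Let $(X_t)_{t\ge1}$ be an irreducible aperiodic Markov chain on $\{1,\dots,S\}$ with transition matrix $Q$ and stationary law $r$. Given this chain, the observations $Y_t$ are independent. They take values in a Polish metric space $(\fY,d_\fY)$ and have positive densities $g(\cdot\mid X_t)$ with respect to a $\sigma$-finite measure $\mu$. We equip $\fY^n$ with the metric $\sum_t d_\fY(y_t,y_t')$ and write $\TV{u-v}=\sup_A|u(A)-v(A)|$.

For a law $p$ on the states, put $g(y\mid p)=\sum_a p(a)g(y\mid a)$. Let $\PP_p^{(n)}$ be the law of $Y_1^n$ when $X_1\sim p$, and omit $p$ when $p=r$. The \emph{prediction filter} $f_t(y_1^t,p)$ is the law of $X_{t+1}$ given $Y_1^t=y_1^t$ when $X_1\sim p$, and $f_0=p$. The next $m$ observations then have conditional law $\PP^{(m)}_{f_t(y_1^t,p)}$, and the log likelihood is
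\begin{equation}\label{eq:lik}
\sum_{t=1}^n\log g\{y_t\mid f_{t-1}(y_1^{t-1},p)\}.
\end{equation}
Note that $\TV{\PP_p^{(n)}-\PP_{p'}^{(n)}}\le\TV{p-p'}$. The Dobrushin coefficient of a Markov kernel $T$ is $\delta(T)=\sup_{a,b}\TV{T(a,\cdot)-T(b,\cdot)}$. It is submultiplicative.

Write $K(u\mid v)$ for the Kullback--Leibler divergence. For positive densities $u,v$ and $0<s\le1/2$, define
\[
h^2(u,v)=\int(\sqrt u-\sqrt v)^2,\qquad H_s(u\mid v)=\frac1s\Big(1-\int u^{1-s}v^s\Big).
\]
All three divergences satisfy the data processing inequality. Since $(1-e^{-sx})/s$ is nonincreasing in $s$ and tends to $x$ as $s\to0$,
\begin{equation}\label{eq:order}
h^2=H_{1/2}\le H_s\le K.
\end{equation}
H\"older's inequality and the bound $|x^b-y^b|\le|x-y|^b$ for $0<b\le1$ give
\begin{equation}\label{eq:cont}
|H_s(u\mid v)-H_s(u'\mid v')|\le\frac2s\big(\TV{u-u'}^s+\TV{v-v'}^s\big).
\end{equation}

Now let $\PP_0,\PP_1$ be two HMMs on the same $(\fY,d_\fY,\mu)$, possibly with different numbers of states. We index their ingredients by $i\in\{0,1\}$, as in $r_i$, $f_t^i$ and $\PP_{i,p}^{(n)}$. Set
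\[
\ell_n=\log\frac{d\PP_0^{(n)}}{d\PP_1^{(n)}},\qquad K_n=\EE_0\ell_n,\qquad J(\PP_0\mid\PP_1)=\lim_{n\to\infty}\frac{K_n}n.
\]
The limit exists in all cases below by subadditivity \cite{leroux}. Let $e_n(\PP_0,\PP_1)$ be the smallest sum of the two error probabilities of a test based on $Y_1^n$. If $u,v$ are the two densities of $Y_1^n$, then \cite[Section 2.4]{tsy}
\begin{equation}\label{eq:lecam}
e_n(\PP_0,\PP_1)=\int u\wedge v\ \ge\ \frac12\Big(\int\sqrt{uv}\Big)^2\ \ge\ \frac12e^{-K_n}.
\end{equation}

\begin{definition}
A law $u$ with a finite first moment belongs to $T_1(C)$ if $W_1(v,u)^2\le2C\,K(v\mid u)$ for every law $v$, where $W_1$ is the $L^1$-Wasserstein distance.
\end{definition}

We use the following known facts.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(a)] \cite{bg} We have $u\in T_1(C)$ if and only if $\log\EE_u e^{z(F-\EE_uF)}\le Cz^2/2$ for all real $z$ and all $1$-Lipschitz $F$. In that case $u^{\otimes n}\in T_1(nC)$.
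\item[(b)] \cite[Theorem 2.3]{dgw} If $\int\exp\{b\,d_\fY(y,y_0)^2\}\,u(dy)\le B$ for some $b>0$, then $u\in T_1(C)$ with $C$ depending only on $b$ and $B$.
\item[(c)] \cite{dlm} Every Markov kernel $T$ satisfies $K(uT\mid vT)\le\delta(T)K(u\mid v)$.
\end{enumerate}
\end{theorem}

\section{Main results}\label{sec:main}

We begin with the assumptions of \cite{ws}, in their numbering. The first three concern a single HMM. A family $\{\PP_\theta:\theta\in\Theta\}$ satisfies them if all its members do, with common constants.
\begin{enumerate}
\item[$(A_1)$] $\PP^{(n)}\in T_1(nC_H)$ for every $n$.
\item[$(A_2)$] The maps $f_t$ are $\delta_1$-Lipschitz in the observations, and $\sum_{t\ge1}b_t\le\delta_2$. Here $b_t$ is the supremum over $y_1^t$ of the Lipschitz constant of $f_t(y_1^t,\cdot)$ in total variation.
\item[$(A_3)$] $|\log g(y\mid p)-\log g(y'\mid p')|\le L\{d_\fY(y,y')+\TV{p-p'}\}$ for all $y,y',p,p'$.
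\item[$(A_4)$] The true parameter $\theta_0$ is an interior point of the compact set $\Theta\subset\mathbb R^d$.
\item[$(A_5)$] Uniformly in $(\theta,\theta')$, $n^{-1}K(\PP_\theta^{(n)}\mid\PP_{\theta'}^{(n)})$ converges to the mean of $\log\{g_\theta(y\mid p)/g_{\theta'}(y\mid p)\}$ under the stationary law of the observation and its prediction filter in model $\theta$.
\item[$(A_6^\alpha)$] $\kappa_1\|\theta-\theta'\|_2^\alpha\le J(\PP_\theta\mid\PP_{\theta'})\le\kappa_2\|\theta-\theta'\|_2^\alpha$ on $\Theta\times\Theta$, where $\kappa_1>0$ and $0<\alpha\le2$.
\end{enumerate}
The sixth assumption of \cite{ws} is $(A_6^1)$ with $\kappa_2\le2\kappa_1$. We allow other powers in order to cover the regular case $\alpha=2$. Assumption $(A_5)$ identifies the divergence used in \cite{ws} with our $J$, and our upper bounds make no other use of it. They also need only the following condition in place of $(A_2)$.
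\begin{enumerate}
\item[$(M)$] $\sum_{t\ge1}\delta(Q^t)\le D$ for a constant $D>0$.
\end{enumerate}
Lemma \ref{lem:basic} shows that $(A_2)$ and $(A_3)$ imply $(M)$. The sum in $(M)$ is the mixing coefficient through which $(A_1)$ is verified in \cite[Theorem 2.3]{ws}. By that theorem, $(M)$ implies $(A_1)$ when $\fY$ is bounded.

Throughout, put
\[
\lambda(\epsilon)=\sqrt{\log(1/\epsilon)}.
\]
\emph{If $\fY$ is bounded, then Theorems \ref{thm:simple} and \ref{thm:test} also hold with $\lambda\equiv2$, and with constants that depend additionally on the diameter of $\fY$.}

\begin{theorem}[Simple Hypotheses]\label{thm:simple}
Let $\PP_0,\PP_1$ satisfy $(A_1)$ and $(A_3)$, and put $J=J(\PP_0\mid\PP_1)$.
\begin{enumerate}
\item[(a)] We have $\liminf_n\{-n^{-1}\log e_n(\PP_0,\PP_1)\}\ge\min\{J^2/(32C_HL^2),\,J/2\}$.
\item[(b)] Suppose that both models also satisfy $(M)$. There are $c,\epsilon_0>0$, depending only on $(C_H,L,D)$, such that for $0<\epsilon\le\min(J,\epsilon_0)$, $0<s\le1/\lambda(\epsilon)$ and all $n$,
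\begin{equation}\label{eq:main}
\EE_0e^{-s\ell_n}\le2e^{-csn\epsilon}.
\end{equation}
In particular, $e_n(\PP_0,\PP_1)\le2\exp\{-cn\epsilon/\lambda(\epsilon)\}$.
\end{enumerate}
\end{theorem}

Part (a) is the argument of \cite{hu,ws} with $(A_2)$ removed. Part (b) is our main estimate. It requires no lower bound on the transition or stationary probabilities and no upper bound on the number of states.

\begin{corollary}[Equivalence of Rates]\label{cor:equiv}
Let $\fY$ be bounded, and let $\PP_0,\PP_1$ satisfy $(A_3)$ and $(M)$. Then $J(\PP_0\mid\PP_1)$, $J(\PP_1\mid\PP_0)$, and the upper and lower limits of $-n^{-1}\log e_n(\PP_0,\PP_1)$ agree up to factors that depend only on $L$, $D$ and the diameter of $\fY$.
\end{corollary}

For example, the corollary applies on a finite alphabet whenever $(M)$ holds and the emission probabilities are bounded below. We turn next to composite alternatives.

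\begin{theorem}[Testing Condition]\label{thm:test}
Let a family satisfy $(A_1)$, $(A_3)$, $(A_4)$, $(A_6^\alpha)$ and $(M)$. There are $c,C>0$ such that, for every $n$ and $0<\epsilon\le1/e$, some test $\phi_n$ satisfies $\EE_{\theta_0}\phi_n\le Ce^{-cn\epsilon^\alpha}$ and
\[
\EE_\theta(1-\phi_n)\le C\exp\Big\{-\frac{cn\|\theta-\theta_0\|_2^\alpha}{\lambda(\epsilon)}\Big\}\quad\text{whenever }\|\theta-\theta_0\|_2\ge\epsilon .
\]
\end{theorem}

Let the prior $\Pi$ have a continuous positive Lebesgue density on $\Theta$, and put $\Lambda_\theta=d\PP_\theta^{(n)}/d\PP_{\theta_0}^{(n)}$. For $0<s\le1$, define
\[
\Pi_s(B\mid Y_1^n)=\frac{\int_B\Lambda_\theta^s\,d\Pi(\theta)}{\int_\Theta\Lambda_\theta^s\,d\Pi(\theta)}.
\]
This is the ordinary posterior when $s=1$ and the tempered posterior of \cite{zhang,bpy} otherwise.

\begin{corollary}[Posterior Convergence]\label{cor:post}
Under the assumptions of Theorem \ref{thm:test}, for every $M_n\to\infty$ we have $\EE_{\theta_0}\Pi_s(\|\theta-\theta_0\|_2\ge M_n\epsilon_n\mid Y_1^n)\to0$ in each of the following cases:
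\begin{enumerate}
\item[(a)] $s=1$ and $\epsilon_n=(\sqrt{\log n}\,\log\log n/n)^{1/\alpha}$;
\item[(b)] $s=1$, $\epsilon_n=n^{-1/\alpha}$, and $\fY$ is bounded;
\item[(c)] $s=1/\sqrt{\log n}$ and $\epsilon_n=(\sqrt{\log n}/n)^{1/\alpha}$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Failure of Root-$n$ Normality]\label{cor:bvm}
Under the assumptions of Theorem \ref{thm:test} with $\alpha<2$, the family is not LAN at $\theta_0$ with rate $\sqrt n$. For every fixed positive definite $\Sigma$ and all random centers $\Delta_n$, the total variation distance between the posterior law of $\sqrt n(\theta-\theta_0)$ and $N_d(\Delta_n,\Sigma)$ tends to one in $\PP_{\theta_0}$-probability.
\end{corollary}

Taking $\alpha=1$ shows that the hypotheses of the Bernstein--von Mises theorem in \cite[Corollary 3.3]{ws} cannot hold together. Our last theorem gives the lower bounds.

\begin{theorem}[Lower Bounds]\label{thm:lower}
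\begin{enumerate}
\item[(a)] For every small $\epsilon>0$, there are two-state HMMs $\PP_0,\PP_1$ on $[0,1]$ that satisfy $(A_1)$ and $(A_3)$ with $C_H=3$ and $L=2\pi$, have both Kullback--Leibler rates at least $\epsilon$, and obey
\[
e_n(\PP_0,\PP_1)\ge\tfrac12e^{-Cn\epsilon^2}\quad\text{for all }n,
\]
where $C$ is an absolute constant.
\item[(b)] For each $\alpha\in(0,2]$, there is a family with $\Theta=[-a,a]$, $a<1$ and $\theta_0=0$ that satisfies $(A_1)$--$(A_5)$, $(M)$ and $(A_6^\alpha)$, with $\kappa_2\le2\kappa_1$ if $\alpha<2$, such that
\begin{equation}\label{eq:lower}
e_n(\PP_0,\PP_\theta)\ge\frac12\exp\Big\{-\frac{Cn|\theta|^\alpha}{\sqrt{\log(1/|\theta|)}}\Big\}\quad\text{for all $n$ and $\theta\ne0$}.
\end{equation}
Moreover, if $\gamma_n=o\{(\sqrt{\log n}/n)^{1/\alpha}\}$, then $\sup_{|\theta|\le\gamma_n}\TV{\PP_\theta^{(n)}-\PP_0^{(n)}}\to0$, and $\EE_0\Pi_{s_n}(|\theta|\le\gamma_n\mid Y_1^n)\to0$ for any powers $s_n\in(0,1]$.
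\end{enumerate}
\end{theorem}

Parts (a) and (b) match the two parts of Theorem \ref{thm:simple}, and \eqref{eq:lecam} matches its bounded version. Part (b) also shows that the separation rate in Theorem \ref{thm:test} and the rate in Corollary \ref{cor:post}(c) cannot be improved. For $\alpha=1$, the example meets all six assumptions of \cite{ws}. For $\alpha=2$, it shows that root-$n$ tests need not exist when $J$ is comparable to the squared distance. We do not determine whether the iterated logarithm in Corollary \ref{cor:post}(a) is needed.

\section{Proofs}\label{sec:proof}

The constants $c,C>0$ may change from line to line. Through the proof of Theorem \ref{thm:simple}, they depend only on $(C_H,L,D)$ and, in the bounded version, on the diameter of $\fY$. Afterwards they may also depend on the family and the prior.

\subsection*{Proof of Theorem \ref{thm:simple}}

We first prove two lemmas about a single HMM.

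\begin{lemma}\label{lem:basic}
Assume $(A_3)$.
\begin{enumerate}
\item[(a)] We have $e^{-L}\le g(y\mid p)/g(y\mid p')\le e^L$. For every initial law, the log likelihood is $L$-Lipschitz on $\fY^n$.
\item[(b)] Assumption $(A_2)$ implies $(M)$, with $D$ depending only on $(L,\delta_2)$.
\item[(c)] Assume $(M)$ and put $k=\lceil2D\rceil$. Then $\delta(Q^t)\le2^{-\lfloor t/k\rfloor}$. Two copies of the hidden chain with arbitrary initial laws can be coupled so that their number $N$ of disagreements satisfies $\PP(N>jk)\le2^{-j}$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The first claim is immediate. The likelihood is a mixture of the products $\prod_tg(y_t\mid x_t)$. Replacing $y_1^n$ by $\tilde y_1^n$ changes each product by a factor of at most $\exp\{L\sum_td_\fY(y_t,\tilde y_t)\}$, which proves the second claim.

(b) Some $j$ with $1\le j\le2\delta_2+1$ has $b_j\le1/2$. By \eqref{eq:lik}, $\PP_p^{(j)}\ge\beta\PP_{p'}^{(j)}$ with $\beta=e^{-L(1+\delta_2)}$. Since $pQ^j=\int f_j(y,p)\,\PP_p^{(j)}(dy)$, both $pQ^j$ and $p'Q^j$ dominate
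\[
\beta\int f_j(y,p)\wedge f_j(y,p')\,\PP_{p'}^{(j)}(dy),
\]
which has mass at least $\beta/2$. Hence $\delta(Q^j)\le1-\beta/2$, and $(M)$ holds with $D=2(2\delta_2+1)/\beta$.

(c) The sequence $\delta(Q^t)$ is nonincreasing, so $\delta(Q^k)\le D/k\le1/2$. Couple the chains maximally at times $1+k,1+2k,\dots$, fill in the intermediate states from their conditional laws, and run the chains together once they agree at one of these times.
\end{proof}

\begin{lemma}\label{lem:forget}
Under $(A_3)$ and $(M)$, there are $C$ and $\rho\in(0,1)$, depending only on $(L,D)$, such that for all $p,p'$ and $t$,
\[
\EE_p\TV{f_t(Y_1^t,p)-f_t(Y_1^t,p')}\le C\rho^t .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:forget}]
Denote the distance by $\Delta_t$. Let a fair bit $B$ decide whether $X_1$ has law $p$ or $p'$, and consider the conditional mutual information $G_t=I(B;X_{t+1}\mid Y_1^t)$. Let $T_j$ be the kernel from $X_1$ to $(Y_1^j,X_{j+1})$. The chain rule and Theorem \ref{thm:known}(c), applied conditionally on $Y_1^t$, give
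\[
G_{t+j}\le I(B;Y_{t+1}^{t+j},X_{t+j+1}\mid Y_1^t)\le\delta(T_j)G_t .
\]
Take $k$ from Lemma \ref{lem:basic}(c). The density of $T_k(a,\cdot)$ at $(y_1^k,b)$ is at least $e^{-Lk}Q^k(a,b)\prod_ig(y_i\mid r)$. Therefore $\delta(T_k)\le\eta:=1-e^{-Lk}/2$ and $G_t\le\eta^{\lfloor t/k\rfloor}\log2$.

Put $Z=d\PP_{p'}^{(t)}/d\PP_p^{(t)}$, so that $w=1/(1+Z)$ is the conditional probability that $p$ was selected. By Pinsker's inequality,
\[
G_t\ge2\EE\{w(1-w)\Delta_t^2\}=\EE_p\Big(\frac Z{1+Z}\Delta_t^2\Big).
\]
To control small values of $Z$, couple chains $X$ and $X'$ started from $p$ and $p'$ as in Lemma \ref{lem:basic}(c), and generate the observations from $X$. Then
\[
Z=\EE\Big\{\prod_{i\le t}\frac{g(Y_i\mid X_i')}{g(Y_i\mid X_i)}\Bigm|Y_1^t\Big\}\ge\EE(e^{-LN}\mid Y_1^t).
\]
With $\beta=(\log2)/(2kL)$, Jensen's inequality yields $\EE_pZ^{-\beta}\le\EE e^{\beta LN}\le C$. Splitting at $Z=z$ gives $\EE_p\Delta_t^2\le(1+1/z)G_t+Cz^\beta$. The choice $z=\eta^{t/(2k)}$ makes both terms exponentially small.
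\end{proof}

From now on, fix $\rho$ so that Lemma \ref{lem:forget} holds and $\delta(Q^t)\le C\rho^t$.

For part (a) of the theorem, $\ell_n$ is $2L$-Lipschitz by Lemma \ref{lem:basic}(a). Theorem \ref{thm:known}(a) and Markov's inequality give
\[
e_n\le\PP_0(\ell_n\le K_n/2)+\PP_1(\ell_n>K_n/2)\le\exp\Big(-\frac{K_n^2}{32nC_HL^2}\Big)+e^{-K_n/2},
\]
and the claim follows.

For part (b), Jensen's inequality reduces \eqref{eq:main} to the case $s=1/\lambda(\epsilon)$. We decrease $\epsilon_0$ whenever necessary; in particular, $s\le1/2$. Set
\[
m=\lceil\log^2(1/\epsilon)\rceil,\qquad H=H_s(\PP_0^{(2m)}\mid\PP_1^{(2m)}).
\]
Because $sm\ge\log^{3/2}(1/\epsilon)$, the bound \eqref{eq:cont} shows that
\begin{equation}\label{eq:small}
\text{moving both arguments of $H_s$ by $O(\rho^{m/2})$ in total variation changes it by at most $\epsilon^2$.}
\end{equation}
Steps 1--3 prove that
\begin{equation}\label{eq:block}
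H\ge cm\epsilon .
\end{equation}
In those steps we may assume that $H\le m\epsilon$. By \eqref{eq:order} and data processing,
\begin{equation}\label{eq:hell}
h^2(\PP_0^{(j)},\PP_1^{(j)})\le H\le m\epsilon,\qquad j\le2m.
\end{equation}

\medskip\noindent
\emph{Step 1: For all initial laws $p,p'$ and all $j\le2m$, we have $K(\PP_{0,p}^{(j)}\mid\PP_{1,p'}^{(j)})\le C$.}

The log likelihood ratio of these two laws is $2L$-Lipschitz and has nonpositive mean under the second law. Their divergence is therefore at most
\begin{equation}\label{eq:W}
2L\big\{W_1(\PP_{0,p}^{(j)},\PP_0^{(j)})+W_1(\PP_0^{(j)},\PP_1^{(j)})+W_1(\PP_1^{(j)},\PP_{1,p'}^{(j)})\big\}.
\end{equation}
Within either model, $K\{g(\cdot\mid a)\mid g(\cdot\mid r)\}\le L$. By $(A_1)$ with $n=1$, any two of its emission laws are within $2\sqrt{2C_HL}$ in $W_1$. Couple the hidden chains by Lemma \ref{lem:basic}(c), and then couple the emissions optimally. This bounds the first and third distances in \eqref{eq:W} by $2\sqrt{2C_HL}\,\EE N\le C$.

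For the middle distance, let $F$ be $1$-Lipschitz with $\EE_0F=0$, and put $h=h(\PP_0^{(j)},\PP_1^{(j)})$. By $(A_1)$, the variance of $F$ is at most $jC_H$ under either model. The Cauchy--Schwarz inequality gives
\[
|\EE_1F|\le h\big\{(\EE_0F^2)^{1/2}+(\EE_1F^2)^{1/2}\big\}\le h\big(2\sqrt{jC_H}+|\EE_1F|\big).
\]
By \eqref{eq:hell}, $h\le1/2$ and $jh^2\le2m^2\epsilon\le1$. Hence $|\EE_1F|\le4\sqrt{C_H}$, which bounds the middle distance by duality.

\medskip\noindent
\emph{Step 2: For all initial laws $p,p'$ and $1\le j\le2m$,}
\begin{equation}\label{eq:KH}
K(\PP_{0,p}^{(j)}\mid\PP_{1,p'}^{(j)})\le CH_s(\PP_{0,p}^{(j)}\mid\PP_{1,p'}^{(j)})+C\epsilon^2 .
\end{equation}

In this step, $\ell_t$ is the log likelihood ratio for these initial laws, and expectations are under $\PP_{0,p}$. Let $\tau$ be the first $t\le j$ with $\ell_t>1$, or $j$ if there is none. Define the nonnegative functions
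\[
\psi(x)=x+e^{-x}-1,\qquad\psi_s(x)=\frac{1-e^{-sx}}s+e^{-x}-1.
\]
Since $\EE e^{-\ell_\tau}=1$, we have $\EE\ell_\tau=\EE\psi(\ell_\tau)$. Given the observations up to $\tau$, the mean of $\ell_j-\ell_\tau$ is a divergence of the kind bounded in Step 1, and it vanishes unless $\ell_\tau>1$. Consequently,
\begin{equation}\label{eq:stop}
\EE\ell_j\le\EE\psi(\ell_\tau)+C\,\PP(\ell_\tau>1)\le C\,\EE\psi(\ell_\tau).
\end{equation}

Let $M>0$. Both $\psi$ and $\psi_s$ vanish at zero, and $\psi_s'(x)=e^{-sx}-e^{-x}$ has the sign of $x$. Convexity of the exponential gives $|\psi_s'|\ge(1-s)|\psi'|$ on $(-\infty,0]$ and $\psi_s'\ge(1-s)e^{-sM}\psi'$ on $[0,M]$. As $\psi'\le1$, it follows that
\begin{equation}\label{eq:psi}
\psi(x)\le2e^{sM}\psi_s(x)+(x-M)_+,\qquad x\in\mathbb R.
\end{equation}
The quantity $\EE\psi_s(\ell_\tau)$ is the divergence $H_s$ between the laws of the stopped samples. By data processing, it is at most the value of $H_s$ in \eqref{eq:KH}.

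It remains to bound the overshoot. Put $\xi(y)=\log\{g_0(y\mid r_0)/g_1(y\mid r_1)\}$. Since $\ell_{\tau-1}\le1$, Lemma \ref{lem:basic}(a) gives
\[
\ell_\tau\le1+2L+\max_{t\le j}\xi(Y_t).
\]
The function $\xi$ is $2L$-Lipschitz, and its mean under $\PP_0^{(1)}$ is at most $C$ by Step 1. The law of each $Y_t$ is at most $e^L\PP_0^{(1)}$. Thus $(A_1)$ yields $\EE(\ell_\tau-M)_+\le Cme^{-cM^2}$ for $M\ge C$. If $\fY$ is bounded, then $\xi\le C$, and this expectation is zero for $M\ge C$. In both cases, $M=C_1\lambda(\epsilon)$ with a large constant $C_1$ makes it at most $\epsilon^2$, while $e^{sM}=e^{C_1}$. Now \eqref{eq:stop} and \eqref{eq:psi} prove \eqref{eq:KH}.

\medskip\noindent
\emph{Step 3: Remove the remote past and prove \eqref{eq:block}.}

Fix $t\ge2m$, and put $U=Y_{t-2m+1}^{t-m}$ and $V=Y_{t-m+1}^t$. For $i=0,1$, define
\[
\bar\pi_i=f^i_{t-m}(Y_1^{t-m},r_i),\quad\pi_i=f^i_m(V,\bar\pi_i),\quad\bar\sigma_i=f^i_m(U,r_i),\quad\sigma_i=f^i_m(V,r_i).
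\]
The filter $\pi_i$ uses all $t$ observations, and $\sigma_i$ uses only the last $m$. Let $B_i$ be the event that $\TV{\pi_i-\sigma_i}>\rho^{m/2}$. Lemma \ref{lem:forget} for model $0$, applied conditionally on $Y_1^{t-m}$ and on $Y_1^{t-2m}$ respectively, gives
\begin{equation}\label{eq:B0}
\PP_0(B_0)\le C\rho^{m/2},\qquad\EE_0\TV{\bar\pi_0-\bar\sigma_0}\le C\rho^m .
\end{equation}

The event $B_1$ concerns a filter that is run on data from the other model, so we change measure. Fix $Y_1^{t-m}$ and regard $B_1$ as a set of values of $V$. The inequality $u\le2v+2(\sqrt u-\sqrt v)^2$ gives
\begin{equation}\label{eq:B1}
\PP_{0,\bar\pi_0}^{(m)}(B_1)\le\TV{\bar\pi_0-\bar\sigma_0}+2\PP_{1,\bar\sigma_1}^{(m)}(B_1)+2h^2(\PP_{0,\bar\sigma_0}^{(m)},\PP_{1,\bar\sigma_1}^{(m)}).
\end{equation}
Under $\PP_{1,\bar\sigma_1}^{(m)}$, Lemma \ref{lem:forget} places both $\pi_1$ and $\sigma_1$ within mean distance $C\rho^m$ of $f_m^1(V,\bar\sigma_1)$. The second term is therefore at most $C\rho^{m/2}$. Next, $\PP_{i,\bar\sigma_i}^{(m)}$ is the conditional law of $V$ given $U$ in the stationary model $i$. Apply the triangle inequality to $\PP_0^{(2m)}$, $\PP_1^{(2m)}$, and the law that draws $U$ from model $0$ and then $V$ given $U$ from model $1$. It gives
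\[
\EE_0h^2(\PP_{0,\bar\sigma_0}^{(m)},\PP_{1,\bar\sigma_1}^{(m)})\le\big\{h(\PP_0^{(2m)},\PP_1^{(2m)})+h(\PP_0^{(m)},\PP_1^{(m)})\big\}^2\le4H .
\]
Averaging \eqref{eq:B1} and using \eqref{eq:B0}, we obtain $\PP_0(B_0\cup B_1)\le8H+\epsilon^2$.

By the chain rule,
\[
K_{t+m}-K_t=\EE_0K(\PP_{0,\pi_0}^{(m)}\mid\PP_{1,\pi_1}^{(m)}).
\]
On $B_0\cup B_1$, the integrand is at most $C$ by Step 1. On the complement, \eqref{eq:KH}, \eqref{eq:small} and \eqref{eq:order} bound it by $CK(\PP_{0,\sigma_0}^{(m)}\mid\PP_{1,\sigma_1}^{(m)})+C\epsilon^2$. By stationarity, this last divergence has mean $K_{2m}-K_m\le K_{2m}$. A second use of \eqref{eq:KH} gives $K_{2m}\le CH+C\epsilon^2$. Altogether,
\[
K_{t+m}-K_t\le CH+C\epsilon^2,\qquad t\ge2m.
\]
Averaging over $t=2m,3m,\dots$ gives $m\epsilon\le mJ\le CH+C\epsilon^2$, which proves \eqref{eq:block}.

\medskip\noindent
\emph{Step 4: Multiply the bounds over blocks.}

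Start the two models from arbitrary laws $p,p'$, and discard the first $m$ of $3m$ observations. The laws of the remaining $2m$ are within $C\rho^m$ of the stationary ones. By data processing, \eqref{eq:small} and \eqref{eq:block},
\[
H_s(\PP_{0,p}^{(3m)}\mid\PP_{1,p'}^{(3m)})\ge H-\epsilon^2\ge cm\epsilon .
\]
It follows that $\EE_0\{e^{-s(\ell_{t+3m}-\ell_t)}\mid Y_1^t\}\le1-csm\epsilon$ for every $t$. An incomplete block contributes a factor of at most one. Hence $\EE_0e^{-s\ell_n}\le\exp\{-csm\epsilon\lfloor n/(3m)\rfloor\}$, which gives \eqref{eq:main} because $m\epsilon$ is small. The bound on $e_n$ follows from $u\wedge v\le u^{1-s}v^s$. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:equiv}}

Assumption $(A_1)$ follows from $(M)$. The first argument of Step 1 gives $K_n\le2Ln\,\mathrm{diam}(\fY)$, so $\min(J,\epsilon_0)\ge cJ$. By the bounded version of Theorem \ref{thm:simple}(b), the lower limit is at least $cJ$. By \eqref{eq:lecam}, the upper limit is at most $J$. Since $e_n$ is symmetric, the same bounds hold with the two models exchanged. \hfill$\square$

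\subsection*{Proof of Theorem \ref{thm:test}}

We need to pass from a bound on $J$ to a bound at a fixed sample size.

\begin{lemma}\label{lem:finite}
Let $\PP_0,\PP_1$ satisfy $(A_1)$, $(A_3)$ and $(M)$, and put $J=J(\PP_0\mid\PP_1)$. For every $n$, there are laws $u_0,u_1$ on $\fY^n$ with $\TV{u_i-\PP_i^{(n)}}\le C\rho^n$ and $K(u_0\mid u_1)\le2nJ+\rho^{2n}$. In particular,
\begin{equation}\label{eq:tv}
\TV{\PP_0^{(n)}-\PP_1^{(n)}}\le\sqrt{nJ}+C\rho^n .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:finite}]
Since $K_t/t\to J$, some $t$ has $K_{t+2n}-K_t\le2nJ+\rho^{2n}$. This difference is an average of divergences $K(\PP_{0,p}^{(2n)}\mid\PP_{1,p'}^{(2n)})$, so some pair $(p,p')$ obeys the same bound. Let $u_0,u_1$ be the corresponding laws of the last $n$ observations. Data processing and Lemma \ref{lem:basic}(c) give the first claim, and Pinsker's inequality gives \eqref{eq:tv}.
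\end{proof}

For $j\ge0$, put
\[
\Theta_j=\{\theta\in\Theta:2^j\epsilon\le\|\theta-\theta_0\|_2<2^{j+1}\epsilon\},\qquad a_j=n(2^j\epsilon)^\alpha,
\]
and keep only the nonempty shells. Since $\Theta$ is bounded, $a_j\le Cn$, and there is $c_1\in(0,\kappa_1]$ such that $x_j:=c_1a_j/n\le\epsilon_0$ for all these shells.

For $\theta'\in\Theta_j$, apply \eqref{eq:main} to the ordered pair $(\PP_{\theta'},\PP_{\theta_0})$, with $x_j$ in place of $\epsilon$ and $s=1/\lambda(x_j)$. With $c$ from \eqref{eq:main}, define $\phi_{\theta'}=1\{\log\Lambda_{\theta'}>cnx_j/2\}$. Markov's inequality and $\lambda(x_j)\le C\lambda(\epsilon)$ give a constant $c_2>0$ such that
\[
\EE_{\theta_0}\phi_{\theta'}\le e^{-c_2a_j},\qquad\EE_{\theta'}(1-\phi_{\theta'})\le2e^{-c_2a_j/\lambda(\epsilon)}.
\]
The first bound has no logarithmic loss, so we can afford a very fine net. Put $\beta=c_2\alpha/(2d)$, and define $\zeta_j$ by $n\zeta_j^\alpha=e^{-\beta a_j}$. The shell $\Theta_j$ contains a $\zeta_j$-net of size at most
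\[
(1+2^{j+2}\epsilon/\zeta_j)^d\le C(1+a_j)^{d/\alpha}e^{c_2a_j/2}.
\]
Let $\phi_n$ be the maximum of $\phi_{\theta'}$ over all these nets. If $a_0\ge1$, then
\[
\EE_{\theta_0}\phi_n\le C\sum_j(1+a_j)^{d/\alpha}e^{-c_2a_j/2}\le Ce^{-ca_0}.
\]
If $a_0<1$, the required bound is trivial. For $\theta\in\Theta_j$, choose a point $\theta'$ of the $j$th net within distance $\zeta_j$. By \eqref{eq:tv} and $(A_6^\alpha)$,
\[
\EE_\theta(1-\phi_n)\le2e^{-c_2a_j/\lambda(\epsilon)}+\sqrt{\kappa_2}\,e^{-\beta a_j/2}+C\rho^n\le Ce^{-ca_j/\lambda(\epsilon)},
\]
where we used $a_j\le Cn$ and $\lambda(\epsilon)\ge1$. Finally, $a_j\ge n\|\theta-\theta_0\|_2^\alpha/4$. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:post}}

We may assume that $\epsilon:=M_n\epsilon_n\to0$. If $\PP_{\theta_0}(\Lambda_\theta<z)\le\beta$ for every $\theta$ in a set $B$, then Fubini's theorem and Markov's inequality give
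\begin{equation}\label{eq:den}
\PP_{\theta_0}\Big\{\int_\Theta\Lambda_\theta^s\,d\Pi\ge\frac{z^s}2\,\Pi(B)\Big\}\ge1-2\beta .
\end{equation}
We also have
\begin{equation}\label{eq:half}
\PP_{\theta_0}(\Lambda_\theta<1/2)\le2\TV{\PP_\theta^{(n)}-\PP_{\theta_0}^{(n)}}.
\end{equation}

For (a) and (b), fix $\eta>0$ and take $B=\{\theta:n\|\theta-\theta_0\|_2^\alpha\le\eta\}$. By \eqref{eq:tv}--\eqref{eq:half}, the denominator of the posterior is at least $c_\eta n^{-d/\alpha}$ with probability at least $1-4\sqrt{\kappa_2\eta}-o(1)$. The test in Theorem \ref{thm:test} has $\EE_{\theta_0}\phi_n\to0$, and with $\lambda=\lambda(\epsilon)$,
\[
\EE_{\theta_0}\Big\{(1-\phi_n)\int_{\|\theta-\theta_0\|_2\ge\epsilon}\Lambda_\theta\,d\Pi\Big\}\le C\int_{\|x\|_2\ge\epsilon}e^{-cn\|x\|_2^\alpha/\lambda}\,dx\le C\Big(\frac\lambda n\Big)^{d/\alpha}e^{-cn\epsilon^\alpha/(2\lambda)}.
\]
In case (a), $\lambda\le C\sqrt{\log n}$ and $n\epsilon^\alpha/\lambda\ge cM_n^\alpha\log\log n$. In case (b), $\lambda=2$ and $n\epsilon^\alpha\to\infty$. The bound is $o(n^{-d/\alpha})$ in both cases, and letting $\eta\to0$ proves the claims.

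For (c), note that $sn\epsilon_n^\alpha=1$. If $\|\theta-\theta_0\|_2\ge\epsilon$ and $n$ is large, then $x=c_1\|\theta-\theta_0\|_2^\alpha$ lies in $[1/n,\epsilon_0]$ for a small constant $c_1\le\kappa_1$. Hence $s\le1/\lambda(x)$, and \eqref{eq:main} for the pair $(\PP_{\theta_0},\PP_\theta)$ gives
\[
\EE_{\theta_0}\int_{\|\theta-\theta_0\|_2\ge\epsilon}\Lambda_\theta^s\,d\Pi\le C\epsilon_n^d\int_{\|z\|_2\ge M_n}e^{-c\|z\|_2^\alpha}\,dz=o(\epsilon_n^d).
\]
Now fix $M>0$, let $\|\theta-\theta_0\|_2\le\epsilon_n$, and put $A=\{\Lambda_\theta<e^{-M/s}\}$. Take $u_0,u_1$ from Lemma \ref{lem:finite} for the pair $(\PP_{\theta_0},\PP_\theta)$. For large $n$, we have $u_1(A)\le e^{-M/s}+C\rho^n\le2e^{-M/s}$. By data processing,
\[
u_0(A)\log\frac1{u_1(A)}\le K(u_0\mid u_1)+\log2\le\frac{2\kappa_2}s+2 .
\]
Thus $\PP_{\theta_0}(A)\le2\kappa_2/M+o(1)$, uniformly in such $\theta$. By \eqref{eq:den}, the denominator is at least $ce^{-M}\epsilon_n^d$ with probability at least $1-4\kappa_2/M-o(1)$. Let $M\to\infty$. \hfill$\square$

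\subsection*{Proof of Corollary \ref{cor:bvm}}

Fix $x\ne0$. Theorem \ref{thm:simple}(b) with $\epsilon=\kappa_1(\|x\|_2/\sqrt n)^\alpha$ gives $e_n(\PP_{\theta_0},\PP_{\theta_0+x/\sqrt n})\to0$, because $\alpha<2$. These two sequences are therefore not contiguous, whereas LAN implies contiguity by Le Cam's first lemma. By Corollary \ref{cor:post}(a), the posterior law of $\sqrt n(\theta-\theta_0)$ concentrates on balls whose radii tend to zero. The mass of these balls under $N_d(\Delta,\Sigma)$ tends to zero uniformly in $\Delta$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:lower}}

\noindent\emph{Step 1: Construct the slowly mixing pair in part (a).}

Put $k=\lfloor(128\epsilon)^{-1/2}\rfloor$ and $b=k^4$. In both models, the hidden chain has two states and switches with probability $1/(2b)$. The first state emits the uniform law on $[0,1]$. In model $i$, the second state emits the density
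\[
1+(-1)^i\,\frac{\sin(2\pi ky)}{2k}.
\]
All mixtures of these densities lie in $[1/2,3/2]$ and have derivatives bounded by $\pi$, so $(A_3)$ holds with $L=2\pi$. Comparing distribution functions shows that the two emission laws of either model are within $k^{-2}$ in $W_1$.

We check $(A_1)$ by conditioning on the hidden chain, as in \cite{hu,ws}, and then blocking, as in \cite{paulin}. Let $F$ be $1$-Lipschitz and put $G=\EE(F\mid X_1^n)$. Given $X_1^n$, the bounded differences inequality shows that $F-G$ is sub-Gaussian with variance proxy $n/4$. The function $G$ is $k^{-2}$-Lipschitz in Hamming distance. If $n<b$, its range has length at most $nk^{-2}\le\sqrt n$. If $n\ge b$, reveal the chain in at most $2n/b$ consecutive blocks of length at most $b$. Two continuations from different states can be coupled with at most $\sum_{t\ge1}(1-1/b)^t\le b$ expected disagreements. Each martingale increment of $G$ therefore has a conditional range of length at most $2bk^{-2}$. By Hoeffding's lemma, $G$ has variance proxy $(2n/b)(bk^{-2})^2=2n$. In both cases, Theorem \ref{thm:known}(a) gives $(A_1)$ with $C_H=3$.

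Let $F=\sum_{t\le n}\sin(2\pi kY_t)$, so that $\EE_0F=n/(8k)$. Under $\PP_1$, the summands are conditionally independent with nonpositive means, and hence $\log\EE_1e^{zF}\le nz^2/2$ for $z\ge0$. The variational formula for the divergence, with $z=1/(8k)$, gives
\[
K_n\ge z\EE_0F-\log\EE_1e^{zF}\ge\frac n{128k^2}\ge n\epsilon .
\]
Using $-F$ gives the same bound in the other direction. On the event that the chain never leaves its first state, both models produce independent uniform observations. Therefore
\[
e_n(\PP_0,\PP_1)\ge\frac12\Big(1-\frac1{2b}\Big)^{n-1}\ge\frac12e^{-n/b}\ge\frac12e^{-Cn\epsilon^2}.
\]

\medskip\noindent
\emph{Step 2: Construct the family in part (b) for $\alpha<2$.}

We take $S=1$, so the observations are independent with a density $g_\theta$, and $J(\PP_\theta\mid\PP_{\theta'})=K(g_\theta\mid g_{\theta'})$. In this step and the next, we establish $(A_6^\alpha)$ and, for small $\theta\ne0$,
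\begin{equation}\label{eq:hsmall}
h^2(g_0,g_\theta)\le\frac{C|\theta|^\alpha}{\sqrt{\log(1/|\theta|)}}.
\end{equation}

Let $\fY=\{1,2,\dots\}\times(\mathbb R/2\pi\mathbb Z)$, and write $dv$ for the uniform probability on the circle. Set
\[
R_j=\sqrt{\log(j+2)},\qquad w_j=\frac w{R_j\,j^{1+\alpha}},\qquad\varphi_j(v)=e^{-R_j}+4(1-e^{-R_j})(\cos v)_+^2,
\]
where $w$ is chosen so that $\sum_jw_j=1$. Each $\varphi_j$ is an even probability density with values in $[e^{-R_j},4]$, and $\sqrt{\varphi_j}$ is $2$-Lipschitz. Let $\mu$ equal $w_j\,dv$ on the $j$th circle, and put
\[
g_\theta(j,v)=\varphi_j(v-j\theta).
\]
The function $k_j(x)=K\{\varphi_j(\cdot-x)\mid\varphi_j\}$ is even. With $t=|\theta-\theta'|$, we therefore have $K(g_\theta\mid g_{\theta'})=\sum_jw_jk_j(jt)$.

We need two properties of $k_j$. First, the function $\psi$ in \eqref{eq:psi} satisfies $\psi(z)\le C(1+z_+)(1-e^{-z/2})^2$, because the ratio of the two sides has finite limits at $0$ and $\pm\infty$. The log likelihood ratio is at most $R_j+\log4$, and
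\begin{equation}\label{eq:hj}
h^2\{\varphi_j(\cdot-x),\varphi_j\}\le4\min(x^2,1).
\end{equation}
Hence $k_j(x)/R_j\le C\min(x^2,1)$. Second, as $j\to\infty$, the integrals $\int\varphi_j\log\varphi_j$ remain bounded, $\varphi_j\to4(\cos v)_+^2$ uniformly, and $-R_j^{-1}\log\varphi_j(v)\to1\{\cos v\le0\}$ boundedly. Thus, uniformly in $x$,
\[
\frac{k_j(x)}{R_j}\to\Psi(x):=\int_{\cos v\le0}4\{\cos(v-x)\}_+^2\,dv .
\]
The function $\Psi$ is continuous and nonnegative, and $\Psi(\pi)=1$.

Writing $j=\lceil x/t\rceil$ in the integrand, we obtain, as $t\to0$,
\[
\frac{K(g_\theta\mid g_{\theta'})}{t^\alpha}=w\int_0^\infty\frac{k_j(jt)}{R_j\,(jt)^{1+\alpha}}\,dx\ \longrightarrow\ w\int_0^\infty\frac{\Psi(x)}{x^{1+\alpha}}\,dx\in(0,\infty).
\]
The convergence is dominated by $C\max(1,x^{1-\alpha})$ on $(0,1]$ and by $Cx^{-1-\alpha}$ on $(1,\infty)$. Hence $(A_6^\alpha)$ holds with $\kappa_2\le2\kappa_1$ on a small enough interval $[-a,a]$.

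By \eqref{eq:hj}, $h^2(g_0,g_\theta)\le4\sum_jw_j\min(j^2\theta^2,1)$. The terms with $j\le|\theta|^{-1/2}$ contribute $O(|\theta|^{1+\alpha/2})$, which is negligible in \eqref{eq:hsmall} because $\alpha<2$. The other terms have $R_j\ge c\sqrt{\log(1/|\theta|)}$, and $\sum_jj^{-1-\alpha}\min(j^2\theta^2,1)\le C|\theta|^\alpha$. This proves \eqref{eq:hsmall}.

\medskip\noindent
\emph{Step 3: Construct the family in part (b) for $\alpha=2$.}

For $j\ge1$ and $|\theta|\le1$, now set
\[
R_j=\lceil\sqrt j\rceil,\qquad w_j=\frac w{4^jR_j},\qquad I_j=\{x:2^{-j}<|x|\le2^{1-j}\},\qquad T_j(\theta)=2^j\int_0^\theta1_{I_j}(x)\,dx,
\]
again with $\sum_jw_j=1$. Note that $|T_j|\le1$. An observation consists of an index $j$, drawn with probability $w_j$, and $R_j$ independent signs with mean $T_j(\theta)/2$. Taking $\mu$ to be its law at $\theta=0$, the density is
\[
g_\theta(j,z)=\prod_{i\le R_j}\{1+z_iT_j(\theta)/2\}.
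\]
The divergence between two signs with means in $[-1/2,1/2]$ is comparable to the squared difference of the means. Hence $K(g_\theta\mid g_{\theta'})$ is comparable to $\sum_jl_j^2$, where $l_j$ is the length of the part of $I_j$ between $\theta$ and $\theta'$.

We have $\sum_jl_j=t:=|\theta-\theta'|$. The interval between $\theta$ and $\theta'$ contains an interval of length $t/2$ on one side of zero. The outer half of the latter meets at most two of the sets $I_j$ in positive length, so some $l_j$ is at least $t/8$. Thus $t^2/64\le\sum_jl_j^2\le t^2$, which gives $(A_6^2)$. Finally, $T_j(\theta)=0$ unless $2^{-j}<|\theta|$. Therefore $h^2(g_0,g_\theta)\le2\sum_{j:2^{-j}<|\theta|}w_j$, and \eqref{eq:hsmall} follows.

\medskip\noindent
\emph{Step 4: Verify the remaining assumptions and conclude.}

Let $d_0$ be the sum of $1\{j\ne j'\}$ and the arc distance in Step 2, and the discrete metric in Step 3. Equip $\fY$ with
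\[
d_\fY(y,y')=d_0(y,y')+\sup_{\theta\in\Theta}|\log g_\theta(y)-\log g_\theta(y')|.
\]
For each fixed $j$, this metric is within a constant factor of $d_0$, so $\fY$ is complete and separable. Assumption $(A_3)$ holds with $L=1$. A point with index $j$ has $|\log g_\theta|\le CR_j$ and so lies within $CR_j$ of a fixed base point. The law of the index does not depend on $\theta$, and $\sum_jw_je^{cR_j^2}<\infty$ for small $c$ in both constructions. Parts (b) and (a) of Theorem \ref{thm:known} now give $(A_1)$, uniformly in $\theta$. Assumptions $(A_2)$, $(A_5)$ and $(M)$ are immediate when $S=1$.

Decrease $a$ so that \eqref{eq:hsmall} holds and $h^2(g_0,g_\theta)\le1$ on $\Theta$. By \eqref{eq:lecam},
\[
e_n(\PP_0,\PP_\theta)\ge\tfrac12\{1-h^2(g_0,g_\theta)/2\}^{2n}\ge\tfrac12e^{-2nh^2(g_0,g_\theta)},
\]
which proves \eqref{eq:lower}. The claim about total variation follows from \eqref{eq:hsmall} and the bound $\TV{\PP_\theta^{(n)}-\PP_0^{(n)}}^2\le nh^2(g_0,g_\theta)$.

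For the last claim, choose $\gamma_n'=o\{(\sqrt{\log n}/n)^{1/\alpha}\}$ with $\gamma_n/\gamma_n'\to0$. Apply \eqref{eq:den} and \eqref{eq:half} with $B=[-\gamma_n',\gamma_n']$. They show that the denominator of $\Pi_{s_n}$ is at least $c\gamma_n'$ with probability tending to one. Since $\EE_0\Lambda_\theta^{s_n}\le1$, the numerator for the set $[-\gamma_n,\gamma_n]$ has mean at most $C\gamma_n$. The ratio therefore tends to zero in probability, and hence in mean. \hfill$\square$

\end{document}
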